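\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\um}{u_{\max}}
\newcommand{\Vm}{V_{\max}}

\begin{document}
\title{\LARGE\bf Optimal model-free charging of nonlinear RC battery models:\\ three excluded circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the circuit topologies for which bang-ride (CCCV) charging is optimal whatever the battery parameters. The battery is a finite network of resistors and capacitors behind a series resistance, with increasing bi-Lipschitz element laws and arbitrary initial voltages. The constraints are upper limits on the terminal current and voltage. Bang-ride charging is optimal for all such laws if and only if the network has none of three small circuits as a minor. In that case, the charge lost by any controller is at most twice the integral of its scaled constraint slack. For every other topology, there are laws under which bang-ride charging is slower than optimal by an arbitrarily large factor, and no model-free controller has a bounded worst-case factor.
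\end{abstract}

\section{INTRODUCTION}
A battery charger rarely has an accurate model of the cells that it charges. It therefore applies the largest current that the measured constraints allow. This is the bang-ride protocol, known as constant-current-constant-voltage (CCCV) charging when the current and the voltage are constrained. Taghavian, Andersson and Johansson~\cite{source} proposed to learn this protocol during a single charge, and bounded a regret defined by the squared error of the active constraint. Such a bound concerns the charging time only if riding the constraints is optimal, and this must be known without identifying the battery.

The available results do not settle this point. For nonlinear monotone systems, the sufficient condition in~\cite{selector} requires the constrained outputs to decrease with the state, whereas a battery voltage increases with the state of charge. For linear monotone systems, the same paper gives an exact test that uses the full model, and shows that a decreasing impulse response is sufficient. Other work treats single-particle models~\cite{park}, monotone systems~\cite{drummond}, necessary conditions from the maximum principle~\cite{shi}, and linear diffusion~\cite{mannattil}. Abstract control systems for which bang-ride is not optimal appear in~\cite{selector,shi}.

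What is usually known about a battery is the topology of its equivalent circuit. In this paper, we find exactly the topologies of nonlinear resistor-capacitor (RC) circuits for which bang-ride charging under terminal current and voltage limits is optimal for all increasing bi-Lipschitz laws and all initial states. They are characterized by three excluded minors. For these topologies, the constraint error bounds the true loss of charge, with a constant independent of the size of the circuit and of the horizon. For all other topologies, every model-free controller is arbitrarily slow in the worst case. This already happens for one cell in series with two parallel cells. The phenomenon is nonlinear, since the impulse response of every linear RC impedance is nonincreasing.

Our arguments have classical antecedents. The Wheatstone bridge was identified as the obstruction to fixed current directions by Duffin~\cite{duffin}. One of our two comparison arguments is a dynamic counterpart of the theory of complementary arcs in network flows~\cite{gale,granot}. The other is related to the monotonicity of RC lines with grounded capacitors~\cite{wyatt}. Excluded subnetworks also characterize immunity to Braess's paradox in routing~\cite{milchtaich,chen}.

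Section~\ref{sec:problem} states the problem and the main theorems. Section~\ref{sec:positive} proves optimality, and Section~\ref{sec:negative} proves the lower bound. Section~\ref{sec:examples} applies the results to common battery models, and Section~\ref{sec:conclusion} concludes.

\section{FAST CHARGING OF RC CIRCUITS}\label{sec:problem}
A \emph{circuit} is a finite connected multigraph $H$ with two distinct terminals $a,b$, whose edges are divided into resistors $\mathcal R$ and capacitors $\mathcal C$. The charger is an extra edge $s$ from $b$ to $a$, and $G=H+s$. Orient the other edges arbitrarily and let $\mathcal Z$ be the space of circulations on $G$. Let $z_j(t)$ be the charge that has passed through edge $j$, and $v_j(t)$ its voltage drop. The model is
\begin{equation}\label{eq:model}
\begin{gathered}
z(t)\in\mathcal Z,\qquad v(t)\in\mathcal Z^\perp,\qquad z(0)=0,\\
v_j=\phi_j(\dot z_j)\ \ (j\in\mathcal R),\qquad v_j=\phi_j(z_j)\ \ (j\in\mathcal C).
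\end{gathered}
\end{equation}
The delivered charge is $q=z_s$ and the input current is $u=\dot q$. The voltage across $H$ is $W=-v_s$. The terminal voltage is $V=\phi_0(u)+W$, where $\phi_0$ is the law of the series resistance. An open-circuit voltage curve is a capacitor law.

\begin{assumption}\label{ass}
All laws are increasing bi-Lipschitz maps of $\mathbb R$. The resistor laws and $\phi_0$ vanish at zero. The initial voltages $\phi_j(0)$, $j\in\mathcal C$, satisfy Kirchhoff's voltage law on every cycle of capacitors.
\end{assumption}

Assumption~\ref{ass} is in force throughout, and inputs are measurable and locally bounded. Well-posedness follows by the usual argument for monotone networks (cf.~\cite{desoer}). Take as state the restriction $\bar z$ of $z$ to $\mathcal R\cup\{s\}$. It determines $z$ up to a circulation on the capacitors, which is fixed by the voltage law on capacitor cycles. The voltage law on the remaining cycles of $H$ then determines $\dot{\bar z}$ from $(\bar z,u)$. Both equations are strongly monotone and Lipschitz, so $z$, $\dot{\bar z}$ and $W$ are Lipschitz functions of $(\bar z,u)$.

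For two inputs at the same state, orthogonality gives $\Delta W\Delta u=\sum_{\mathcal R}\Delta v_j\Delta\dot z_j\ge0$. Hence $V$ increases in $u$ with slope at least $m$, the lower Lipschitz constant of $\phi_0$. The equation $V=\Vm$ thus has a unique solution $u=u_V(\bar z)$, which is Lipschitz.

An input is \emph{feasible} if $u\le\um$ and $V\le\Vm$, where $\um>0$. The bang-ride protocol is
\begin{equation}\label{eq:br}
u=\min\{\um,u_V(\bar z)\}.
\end{equation}
It is the input for which the active constraint error of~\cite{source},
\begin{equation}\label{eq:error}
e=\min\{\um-u,\ (\Vm-V)/m\},
\end{equation}
vanishes. We write $x^\pm=\max\{\pm x,0\}$.

\subsection{Circuit topologies}
A \emph{minor} of $H$ is a circuit obtained by deleting and contracting edges and discarding isolated vertices. Edges keep their types and the terminals stay distinct. Write $+$ for series connection, in either order, and $\|$ for parallel connection. The first two excluded circuits are
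\[
F_1=C+\bigl(R\,\|\,(R+C)\bigr),\qquad F_2=R\,\|\,\bigl(C+(R\,\|\,C)\bigr).
\]
The third, $F_3$, is the Wheatstone bridge with capacitors $ac,ad,cb,db$ and a resistor $cd$.

A \emph{route} is an $a$--$b$ path in $H$. A circuit is \emph{single-storage} if every route contains at most one capacitor. It is \emph{coherent} if its resistors can be oriented so that every cycle of $G$ traverses all its edges from $\mathcal R\cup\{s\}$ in the same direction.

We \emph{reduce} a circuit by applying the following steps for as long as possible. Two parallel edges count as a cycle and as a 2-connected graph.
\begin{enumerate}
\item Discard everything outside the block of $G$ containing $s$.
\item If a connected subgraph of $H$ has at least two edges, all of one type, and meets the rest of $G$ in exactly two vertices, replace it by one edge of that type.
\item If two capacitors form an edge cut of the 2-connected graph $G$, contract one of them.
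\end{enumerate}

\begin{theorem}\label{thm:main}
The following are equivalent for a circuit $H$.
\begin{enumerate}
\item[(a)] None of $F_1,F_2,F_3$ is a minor of $H$.
\item[(b)] $H$ reduces to a single-storage or a coherent circuit.
\item[(c)] For all laws and limits, every feasible input $u$, every input $\tilde u$ and every $T\ge0$,
\begin{equation}\label{eq:regret}
q(T)-\tilde q(T)\le2\int_0^T\tilde e(t)^+\,dt,
\end{equation}
where $\tilde q$ and $\tilde e$ are the charge and error under $\tilde u$.
\item[(d)] For all laws and limits and every $T\ge0$, the bang-ride protocol maximizes $q(T)$ among feasible inputs.
\end{enumerate}
\end{theorem}

Under (d), bang-ride minimizes the time to any target charge and maximizes $\int_0^TL(q)\,dt$ for any nondecreasing $L$. The right side of \eqref{eq:regret} is at most $2(T\int_0^T\tilde e^2dt)^{1/2}$. Thus a sublinear cumulative squared error, the continuous-time analogue of the objective in~\cite{source}, gives a sublinear loss against the best model-based protocol.

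\subsection{Model-free controllers}
Fix a circuit, the limits and a target charge $Q$. A \emph{model-free controller} assigns to each set of laws an input with $0\le u\le\um$ and with $V\le\Vm$ whenever $u>0$. We impose only one requirement: if the capacitor laws are changed only outside a neighborhood of the charges visited up to time $t$, then the input on $[0,t]$ does not change. The controller may therefore know the graph and all resistor laws, and may measure every internal current and voltage.

An ordinary CCCV charger, which applies the positive part of \eqref{eq:br}, is such a controller. It has $e\le0$, so under (c) it is at least as fast as every feasible input. Otherwise, no controller is even approximately optimal.

\begin{theorem}\label{thm:lower}
Let $H$ have $F_1$, $F_2$ or $F_3$ as a minor, and let $K\ge1$. There are limits, a target $Q$, and two sets of laws that differ only on the capacitors, with the following property. Every model-free controller takes more than $K$ times as long to deliver $Q$ as some feasible nonnegative input, under at least one of the two sets. The same holds for the bang-ride protocol \eqref{eq:br}.
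\end{theorem}

\section{OPTIMAL BANG-RIDE CHARGING}\label{sec:positive}
Each reduction step produces a minor, with laws that give the same $W$ for every input. Indeed, different blocks share no cycle. In step 2, the net current (or charge) $i$ through the subgraph determines the voltage $v$ across it. The identity $\Delta v\Delta i=\sum_j\Delta v_j\Delta i_j$ shows that this law is increasing and bi-Lipschitz. In step 3, the two capacitors carry the same charge and their laws add. We may therefore work with reduced circuits, for which $G$ is 2-connected.

A \emph{fork} in $H$ consists of a cycle, divided by two distinct vertices $x,y$ into two \emph{arms}, and of two disjoint \emph{legs}. The legs are paths $L_a$ from $a$ to $x$ and $L_b$ from $y$ to $b$, possibly trivial, which meet the cycle only at $x$ and $y$. Each arm lies on a route. If $G$ is 2-connected, every cycle of $H$ extends to a fork by Menger's theorem.

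\subsection{Regret analysis}
We prove \eqref{eq:regret} for more general constraints. Let $n$ circuits carry the same current $u$, with voltages $W_1,\dots,W_n$. Consider finitely many constraints
\[
y_i=h_i(W_1,\dots,W_n,u)\le\bar y_i,
\]
where $h_i$ is nondecreasing in each $W_k$ and increases in $u$ with slope at least $m_i>0$. Put $e=\min_i(\bar y_i-y_i)/m_i$. This includes \eqref{eq:error}.

\begin{theorem}\label{thm:regret}
Let the circuits be reduced, let $u$ satisfy the constraints, and let $\tilde u$ be any input. Then
\[
q(T)-\tilde q(T)\le\gamma\int_0^T\tilde e^+dt,
\]
with $\gamma=1$ if all the circuits are coherent, and with $\gamma=2$ if $n=1$ and the circuit is single-storage.
\end{theorem}
\begin{proof}
Write $\delta z=z-\tilde z$, and likewise for the other signals. If $\delta u>0$ and all $\delta W_k\ge0$, then $m_i\delta u\le\delta y_i\le\bar y_i-\tilde y_i$ for each $i$. Thus
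\begin{equation}\label{eq:port}
\delta W_k\ge0\ \text{for all }k\quad\Longrightarrow\quad\delta u\le\tilde e^+.
\end{equation}
We use conformal decomposition~\cite{rockafellar}. Every vector in $\mathcal Z$ is a positive combination of signed cycles, each of which agrees with it in sign on all edges of that cycle. The same holds in $\mathcal Z^\perp$ with signed bonds, that is, cuts whose two sides are connected.

\emph{Coherent circuits.} Use the coherent orientations. Let $M(t)$ be the maximum of $0$ and all $\delta z_j(t)$, where $j$ is $s$ or a resistor in any of the circuits. Call such an edge tight if $\delta z_j=M$. At almost every time, all tight edges have $\delta\dot z_j=\dot M$. Consider such a time with $\dot M>0$, so that $M>0$.

We claim that a circuit with a tight edge has a tight edge with $\delta v\le0$. Suppose not, and let $j$ be tight. Choose a bond through $j$ on all of whose edges $\delta v$ is positive in the direction in which $j$ crosses. Its capacitors have $\delta z>0$ in this direction. Any two edges of a bond lie on a cycle that meets the bond only in those edges. By coherence, the bond therefore contains at most one further edge $j'$ from $\mathcal R\cup\{s\}$, and $j'$ points the opposite way. Then $\delta v_{j'}<0$, so $j'$ is not tight and $\delta z_{j'}<M$. The net flow of $\delta z$ across the bond is thus positive, which contradicts $\delta z\in\mathcal Z$.

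Tight resistors have $\delta v>0$, so the claim shows that $s$ is tight. Then every circuit has a tight edge, and the claim gives $\delta W_k\ge0$ for all $k$. By \eqref{eq:port}, $\dot M=\delta u\le\tilde e^+$. Integrating and using $\delta q\le M$ gives the result.

\emph{Single-storage circuits.} Every cycle of $G$ has at most two edges in $\mathcal C\cup\{s\}$, since it is either a route together with $s$ or the two arms of a fork. Let
\[
\Psi=\delta q+\sum_{j\in\mathcal C}|\delta z_j|.
\]
At almost every time, $\delta\dot z_j=0$ whenever $\delta z_j=0$. Decompose $\delta\dot z$ conformally into cycles, and consider one of weight $\lambda$. Each of its capacitors contributes $\lambda$ or $-\lambda$ to $\dot\Psi$, according to whether $\delta v$ along the cycle is positive or negative on it. The edge $s$, if present, contributes $\lambda\operatorname{sign}\delta u$. On the resistors, $\delta v$ is positive along the cycle.

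The drops $\delta v$ sum to zero around the cycle. A cycle that avoids $s$ therefore has a capacitor contributing $-\lambda$, and its total contribution is nonpositive. The total is also nonpositive for a cycle through $s$ when $\delta u<0$. When $\delta u>0$ and $\delta W<0$, we have $\delta v_s>0$, so some capacitor again contributes $-\lambda$. In the remaining case, $\delta u>0$ and $\delta W\ge0$. The cycles through $s$ then have total weight $\delta u$ and contribute at most $2\delta u\le2\tilde e^+$. Hence $\dot\Psi\le2\tilde e^+$, and $\delta q\le\Psi$ completes the proof.
\end{proof}

\subsection{Structure analysis}
An \emph{R-fork} is a fork in which both arms contain a resistor and some arm contains a capacitor. A \emph{C-fork} is a fork in which a leg contains a capacitor, one arm contains a capacitor, and the other arm contains a resistor. Two facts follow by contraction.
\begin{enumerate}
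\item[(O1)] An R-fork with a capacitor on a leg gives an $F_1$ minor.
\item[(O2)] A C-fork, together with a route that contains a resistor and shares only $a,b$ with the fork, gives an $F_2$ minor.
\end{enumerate}
An \emph{ear} of a subgraph $X$ is a path in $H$ with distinct ends in $X$, and with no other vertex and no edge in $X$. We write $P[x,y]$ for a subpath of $P$.

\begin{lemma}\label{lem:block}
Let $G$ be 2-connected with no R-fork. Then every maximal 2-connected subgraph $X$ of resistors meets the rest of $G$ in exactly two vertices.
\end{lemma}
\begin{proof}
Take disjoint paths $L_a,L_b$ from $a,b$ to $X$, which first meet $X$ at $x,y$. Suppose that a third vertex $w$ of $X$ has an incident edge outside $X$. Since $G-w$ is connected, this edge starts an ear $P$ of $X\cup L_a\cup L_b$. Let $w'$ be its other end. By maximality, every ear of $X$ contains a capacitor.

Suppose that $w'\notin X$, say $w'\in L_a$. Take paths in $X$ from $y$ to $x$ and from $y$ to $w$ that share only $y$. Together with the ear $P\cup L_a[w',x]$ of $X$, they form the arms of an R-fork between $w'$ and $y$.

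Suppose that $w'\in X$. Take disjoint paths in $X$ from $\{x,y\}$ to $\{w,w'\}$. By symmetry they are $P_x$ from $x$ to $w$ and $P_y$ from $y$ to $w'$. Take a shortest path in $X-w$ from $P_x-w$ to $P_y$, with ends $x',y'$. This path and $P_x[x',w]\cup P\cup P_y[w',y']$ are the arms of an R-fork. Both cases are contradictory.
\end{proof}

\begin{lemma}\label{lem:coherent}
A reduced circuit with no R-fork and no $F_3$ minor is coherent.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:block} and reduction step 2, there is no cycle of resistors. Hence no fork has resistors in both arms.

We show, following the idea of~\cite{duffin}, that all routes through a resistor $r=cd$ traverse it in the same direction. Otherwise choose routes $P$, from $c$ to $d$ along $r$, and $P'$, from $d$ to $c$ along $r$, with the fewest edges in their union. Every ear of $P$ contained in $P'$ joins the two components of $P-r$, since otherwise rerouting $P$ along it would shrink the union. Regard these ears as chords of the cycle $P+s$. If no two cross, $P\cup P'$ can be drawn in a disc with $a,c,d,b$ in this order on the boundary. This is impossible, because $P'$ contains disjoint $a$--$d$ and $c$--$b$ paths.

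Two crossing chords and $P+s$ form a subdivided $K_4$ with $s$ and $r$ on opposite edges. A resistor on any of the other four edges would give a fork with resistors in both arms. So these edges consist of capacitors, and $F_3$ is a minor, a contradiction.

Orient each resistor along the routes. The coherence condition then holds for cycles through $s$. Any other cycle extends to a fork, and all its resistors lie on one arm, hence on one route.
\end{proof}

\begin{lemma}\label{lem:single}
A reduced circuit with no C-fork is single-storage.
\end{lemma}
\begin{proof}
Suppose that a route $P$ has at least two capacitors. Let the first start at $x$ and the last end at $y$, and let $I$ be the set of vertices strictly between $x$ and $y$. Consider an ear of $P$ from $w\in I$ to $x'\in P[a,x]$. The ear and $P[x',w]$ are the arms of a fork with the last capacitor on a leg. As $P[x',w]$ contains a capacitor, the ear has no resistor. It therefore contains a capacitor, so $P[x',w]$ has no resistor either, and $x'=x$. The same argument applies at $y$.

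Let $X$ be the component of $G-\{x,y\}$ containing $I$, together with its edges to $x$ and $y$. We have shown that $X$ meets $P$ only in $P[x,y]$ and that all its edges at $x$ or $y$ are capacitors.

Suppose that a cycle of $X$ contains a resistor and passes through $x$ or $y$. If it passes through both, split it along a shortest path in $X-\{x,y\}$ between its two arcs. We may thus assume, by symmetry, that it contains $x$ but not $y$. Join $y$ to the cycle by a shortest path in $X-x$. This path starts with a capacitor, and both edges of the cycle at $x$ are capacitors. We obtain a C-fork, a contradiction.

Consequently, the blocks of $X$ containing the first and the last capacitor consist of capacitors. Since $G$ is 2-connected, the blocks of $X$ form a chain from $x$ to $y$. By step 2, these two blocks are single edges. They then form an edge cut of $G$, contrary to step 3.
\end{proof}

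\begin{lemma}\label{lem:both}
A circuit with both an R-fork and a C-fork has $F_1$ or $F_2$ as a minor.
\end{lemma}
\begin{proof}
Take a counterexample with the fewest edges. Then $G$ is 2-connected.

A C-fork exists if and only if the vertices can be partitioned into connected sets $S_a\ni a$, $S_b\ni b$ and $S$, with a capacitor from $S$ to $S_a$, a capacitor from $S$ to $S_b$, and a resistor from $S$ to $S_a\cup S_b$. For one direction, remove the three defining edges from the fork and extend the three components to a partition. For the other, join the terminals and the ends of these three edges by minimal trees within the three sets. Fix such a partition.

\emph{Case 1: some R-fork $\Theta$ has a nontrivial leg, say $L_a$.} Let $A_1,A_2$ be its arms from $x$ to $y$. We first show that
\begin{quote}
$(*)$ an ear of $\Theta$ that starts at $a$ and contains a capacitor must end on $L_b$.
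\end{quote}
Let $p$ be its end. If $p\in L_a$, then (O1) applies. Let $p$ be an inner vertex of an arm, say $A_1$. If $A_1[p,y]$ contains a resistor, then (O1) applies with the ear as a leg and with arms from $p$ to $y$. Otherwise $A_1[p,y]$ consists of capacitors and $A_1[x,p]$ contains a resistor. Contracting the legs then gives an $F_2$ minor, whose outer resistor lies on $A_2$. This proves $(*)$.

By (O1), the first edge $r=aw$ of $L_a$ is a resistor. If $w\in S_b$, contracting the three sets gives $F_2$. If $w\in S_a$, contracting $r$ gives a smaller counterexample. Hence $w\in S$. Use $r$ as the resistor in the construction above. We obtain a C-fork whose cycle contains $a$ and avoids $b$, with one arm starting with $r$. The other arm contains a capacitor, and by (O1) it contains no resistor. Follow the cycle from $a$ along this arm until it next meets $\Theta$. This gives an ear $P$ that starts with a capacitor and ends at a vertex $p\ne b$. By $(*)$, $p\in L_b$, so $L_b$ is also nontrivial.

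By symmetry, there is an ear $P'$ from $b$ that starts with a capacitor and ends at a vertex $p'\in L_a-a$. If $P$ and $P'$ meet, following $P'$ and then $P$ gives an ear from $b$ to $p$, contrary to $(*)$ at $b$. If they are disjoint, (O1) applies with the legs $P\cup L_b[p,y]$ and $P'\cup L_a[p',x]$.

\emph{Case 2: every R-fork has trivial legs.} Take an R-fork with arms $A_1,A_2$ from $a$ to $b$. A C-fork has no edge $ab$ and stays connected when $a$ and $b$ are removed. If no path in $H-\{a,b\}$ joined $A_1$ to $A_2$, then (O2) would apply to one of these arms. So there is an ear from an inner vertex $c$ of $A_1$ to an inner vertex $d$ of $A_2$. We have a subdivided bridge with sides $ac,ad,cb,db,cd$.

If two sides of the triangle $acd$ or of the triangle $bcd$ contain resistors, then that triangle contains no capacitor. Otherwise it would be the cycle of an R-fork with a nontrivial leg. Suppose that both triangles contain capacitors. Since each $A_i$ contains a resistor, up to symmetry $ac$ and $db$ contain resistors and the other three sides consist of capacitors. Contracting $ad$ then gives an $F_2$ minor. So we may assume that $bcd$ consists of resistors. Then $acd$ contains a capacitor, and $ac$ and $ad$ consist of capacitors.

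Let $X$ be the maximal 2-connected resistor subgraph of $H-a$ containing $bcd$. Let $c',d'$ be the first vertices of $X$ on the sides $ac,ad$. The vertices $b,c',d'$ are distinct. Delete all edges of $H$ at $a$ except the first edge of $ac$. No R-fork remains, since every remaining fork has a nontrivial leg. Lemma~\ref{lem:block}, applied to the block containing $s$, shows that every ear of $X$ in $H-a$ has the ends $b,c'$. Likewise it has the ends $b,d'$. Thus there is no such ear, and $X$ is a block of $H-a$.

Removing the edges of $X$ from the connected graph $H-a$ leaves one component $N_x$ for each vertex $x$ of $X$. Every route goes from $a$ through one $N_x$ to $x$, and then stays in $X$. The two routes of a C-fork share a capacitor, so they use the same $N_x$. Since an arm contains a capacitor, $x$ lies on the leg to $b$. We may assume that $x\ne c'$. Reroute the part of this leg from $x$ to $b$ within $X-c'$, and contract it. The path from $a$ to $c'$ along $ac$, continued within $X$ to the contracted part, is now a route as in (O2). This is the final contradiction.
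\end{proof}

\section{LIMITS OF MODEL-FREE CHARGING}\label{sec:negative}
The lower bound uses two batteries that look identical at first. One must be charged quickly, while a quick start leaves the other in a state where it accepts almost no charge for a long time.

A \emph{$K$-trap} consists of limits $\um,\Vm$, numbers $0<Q_0<Q$, $\eta>0$ and $0<T_A\le T_B$, and two sets of laws $A,B$ that differ only on the capacitors. The following must hold for inputs with values in $[0,\um]$.
\begin{enumerate}
\item[(T1)] For $X=A,B$, some input delivers $Q$ under $X$ by time $T_X$, with $V\le\Vm-\eta$ until then.
\item[(T2)] Under $A$, as long as $t\le KT_A$ and $q\le Q_0$, every capacitor charge is at distance at least $\eta$ from the set where its two laws differ.
\item[(T3)] Under $B$, if $q(KT_A)\ge Q_0$ and $V\le\Vm+\eta$ whenever $u>0$ on $[0,KT_B]$, then $q(KT_B)<Q$.
\end{enumerate}

\subsection{Traps for the excluded circuits}
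\begin{lemma}\label{lem:traps}
For every $K\ge1$, each of $F_1,F_2,F_3$ has a $K$-trap. So has $F_1$ with one extra capacitor, placed across its parallel pair or across its terminals.
\end{lemma}
\begin{proof}
In all cases $\um=5000K$, $Q\le45$ and $T_A=Q/\um$, so that $KT_A\le1/100$. Under $A$, the input in (T1) is $u=\um$. In (T3), $\tau\le1/100$ denotes the first time at which $q=Q_0$.

\emph{The circuit $F_1$.} Choose $0<\varepsilon\le10^{-4}$ such that $T_B=2\ln(1/(2\varepsilon^2))$ satisfies $KT_B\le1/\varepsilon$. Put
\[
\Vm=8,\quad Q_0=\tfrac15,\quad Q=1-2\varepsilon^2,\quad\eta=\varepsilon^2,
\]
and $\phi_0(u)=u/\um$. The series capacitor has charge $z$ and law $U(z)=8z$ under $B$. Under $A$, its slope is changed to $1$ for $z>1/4$. Let $w$ be the voltage across the parallel pair. The lone resistor carries the current $w$. In the other branch, the capacitor has charge and voltage $x$, and the resistor carries the current
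\[
\dot x=\varepsilon(w-x)+\um(w-x-2)^+.
\]
Write $J=w+\dot x$. The extra capacitor is linear and initially uncharged, with capacitance $\kappa=\varepsilon^2/100$. Put $\kappa=0$ if it is absent. Its charge is $\xi=\kappa(w+\alpha U(z))$, where $\alpha=1$ if it lies across the terminals and $\alpha=0$ otherwise. Kirchhoff's laws give
\begin{equation}\label{eq:F1}
q=x+\int_0^tw+\xi,\quad z=q-\alpha\xi,\quad\kappa\dot w=u-\beta J,
\end{equation}
with $\beta=1+\alpha\kappa U'(z)\ge1$. For $u\ge0$, the region $w,x\ge0$ is invariant, and so $z,\xi\ge0$. While $q\le1$, we have $x\le1$, so $w\ge4$ would imply $J>\um$. Thus
\[
w\le4,\qquad\xi\le12\kappa,\qquad q-12\kappa\le z\le q .
\]
Under $A$, this gives $V\le1+2.75+4$, and hence (T1). It also gives (T2).

Under $B$, apply $u=(1-q)/2$, which delivers $Q$ at time $T_B$. Let $\bar w=1-q+\varepsilon^2$. As long as $w\le\bar w$, we have $\dot x\le\varepsilon w$ and so $x\le\varepsilon$. At $w=\bar w$ we would have $J>2u$, and therefore $\kappa\dot w<-u\le\kappa\dot{\bar w}$. Hence $w$ stays below $\bar w$. Until $T_B$ we obtain $V\le8-6(1-q)+\varepsilon^2\le8-\eta$, which is (T1).

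For (T3), equation \eqref{eq:F1} gives $x(\tau)\ge0.2-0.04-12\kappa>0.15$. Since $\dot x\ge-\varepsilon x$, we have $x\ge1/20$ on $[\tau,1/\varepsilon]$. Consider the times in this interval at which $1-3\varepsilon^2\le q\le Q$, and put $w_0=26\varepsilon^2$. If $u>0$, the voltage bound gives $w\le8(1-z)+\eta\le w_0$. If $w\le w_0$, then $J\le2w_0-\varepsilon/20<0$. By \eqref{eq:F1},
\[
u\le\kappa\frac{d}{dt}\min\{w,w_0\}
\]
at almost all these times. The charge therefore exceeds $1-3\varepsilon^2$ by at most $\kappa w_0<\varepsilon^2$, which proves (T3).

For $F_2$ and $F_3$, we first use capacitor laws and resistor current-voltage maps that are only nondecreasing and Lipschitz. Afterwards we add a small positive multiple of the identity to each, so that Assumption~\ref{ass} holds. The equations below are explicit Lipschitz differential equations. By Gronwall's inequality, this addition changes the charges and $V$ by less than $\eta/2$ on $[0,KT_B]$, uniformly in the input. The trap then persists with margin $\eta/2$. Let $\rho(x)=\min\{1,x^+\}$ and $\eta=1/4$.

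\emph{The circuit $F_2$.} Put $\varepsilon=1/100$, $\Vm=1/2$, $Q_0=10$ and $Q=16$. Let $\phi_0$ be piecewise linear through $(0,0)$, $(2\varepsilon^2,2)$ and $(\um,9/4)$. Under $B$, the series capacitor and the shunted capacitor have the laws
\begin{align*}
U_1(z_1)&=-2+\rho(z_1-11)+\rho(z_1-30),\\
U_2(z_2)&=-1+\rho(z_2-9)+\rho(z_2-30).
\end{align*}
Under $A$, we take $U_1\equiv-2$ instead. At voltage $v$, the outer resistor carries $-\varepsilon v^-$ and the inner resistor carries $-v^-$. Thus
\[
W=U_1+U_2,\quad\dot z_1=u+\varepsilon W^-,\quad\dot z_2=\dot z_1+U_2^-.
\]
The quantities $z_1$ and $z_2-z_1$ are nondecreasing, $z_2-z_1\le10$, and $q\le z_1\le q+3\varepsilon t$. This gives (T2). Under $A$ it also gives $W\le-2$ up to $T_A$, and hence (T1).

Under $B$, rest until $z_2=9$. This takes at most $9$ time units, and $z_2-z_1\ge8$ from then on. Next apply $u=1$ until $z_1=11$. During this phase $W\le-2$, and at its end $q\ge11-60\varepsilon$. Finally apply $u=\varepsilon^2/4$ until $z_1=30$. During this phase $W\le0$ and $\phi_0(u)=1/4$. For $23\le z_1\le30$ we have $W=0$ and $\dot z_1=u$. The total charge is thus at least $18-60\varepsilon>Q$, and $V\le1/4$ throughout. This proves (T1), with $T_B$ the total duration.

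In (T3), we have $z_2(\tau)\ge10$, so $0\le z_2-z_1\le1/100$ at all times. For $12\le z_1\le29$ we then have $W=-1$, which forces $u\le2\varepsilon^2\le2\varepsilon\dot z_1$. For $z_1\ge31$ we have $W=1$, which forces $u=0$. Elsewhere $u\le\dot z_1$. Hence $q\le12+34\varepsilon+2<Q$.

\emph{The circuit $F_3$.} Put $\Vm=7/2$, $Q_0=22$, $Q=45$ and $\phi_0(u)=u/(4\um)$. The capacitors $ac,db$ have the law $U_1(z_1)=2\rho(z_1-10)$. The capacitors $ad,cb$ have the law $U_2(z_2)=\rho(z_2)+\rho(z_2-20)$ under $B$, and $U_2=\rho$ under $A$. The resistor carries $v^+$ from $c$ to $d$. By symmetry, opposite capacitors carry equal charges. With $y=z_1-z_2$,
\[
q=z_1+z_2,\qquad\dot y=(U_2-U_1)^+,\qquad W=U_1+U_2.
\]
Under $A$, the bounds $W\le3$ and $z_2\le q/2$ give (T1) and (T2).

Under $B$, apply $u=1/2$. While $z_1\le10$, we have $2\dot z_2=1/2-\rho(z_2)$, so $z_2\le1/2$. Afterwards $y\ge9.5$. Hence $z_2<20$ and $W\le3$ until $q=Q$ at $T_B=90$, which proves (T1).

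In (T3), we have $z_1\ge11$ after $\tau$, so $\dot y=0$ from then on and $y\le2\tau$. If $z_2\ge21$, then $W=4$, which forces $u=0$. Hence $q=2z_2+y\le42+2\tau<Q$.
\end{proof}

\subsection{Larger circuits}
We imitate deletion and contraction by nearly open and nearly shorted edges. Some care is needed, because even a small capacitor can transmit a rapidly pulsed current. This is why Lemma~\ref{lem:traps} allows an extra capacitor.

\begin{lemma}\label{lem:lift}
Let the circuit $H'$ be obtained from $H$ by contracting an edge, deleting a resistor, or deleting a capacitor that lies on a cycle of capacitors (possibly a loop). If $H'$ has a $K$-trap, so has $H$.
\end{lemma}
\begin{proof}
Let $j$ be the edge. We give it a law with a small parameter $\nu$, the same under $A$ and $B$. We show that, as $\nu\to0$, the other charges and $V$ converge to those of $H'$, uniformly on $[0,KT_B]$ and over all inputs in $[0,\um]$. The trap then persists with margin $\eta/2$.

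In each case, the equations of $H$ are those of $H'$ with a disturbance $d$. By the strong monotonicity used in Section~\ref{sec:problem}, the derivative of the state $\bar z$ of $H'$, the charges and the voltages are Lipschitz in $(\bar z,u,d)$, with constants independent of $\nu$. By Gronwall's inequality, it suffices to prove
\begin{equation}\label{eq:small}
|d(t)|\le\mathrm{const}\cdot\nu\Bigl(1+\sup_{[0,t]}|\bar z|\Bigr).
\end{equation}

\emph{Deletion.} Choose a signed cycle $\zeta$ of $H$ with $\zeta_j=1$, made of capacitors if $j$ is a capacitor. Then $z-z_j\zeta$ is a circulation on $H'+s$. It obeys the equations of $H'$, with the arguments of the laws on $\zeta$ shifted by $\pm z_j$ or $\pm\dot z_j$. For a resistor, take the law $\dot z_j=\nu v_j$ and $d=(z_j,\dot z_j)$. For a capacitor, take the law $z_j=\nu(v_j-v^0)$ and $d=z_j$, where $v^0$ is the initial voltage prescribed by $\zeta$. Since $v_j$ is Lipschitz in $(\bar z,u,d)$, \eqref{eq:small} follows for small $\nu$.

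\emph{Contraction.} The circulations of the two graphs correspond, and $\zeta_j=\ell(\zeta)$ is a linear functional of the circulation on $H'+s$. With $d=v_j$, the voltage law reads $\sum_{k\ne j}v_k\zeta_k+d\,\ell(\zeta)=0$. The charges depend only on $(\bar z,d)$. Take $\phi_j(x)=\nu x$. For a capacitor, $d=\nu\ell(z)$ gives \eqref{eq:small}. For a resistor such that $\ell$ vanishes on all capacitor circulations, $\dot z_j$ is linear in $\dot{\bar z}$, and $d=\nu\dot z_j$ gives \eqref{eq:small}.

In the remaining case, compare two values of $d$ at the same $\bar z$. The voltage law on capacitor circulations gives
\[
-\Delta d\,\Delta z_j=\sum_{k\in\mathcal C}\Delta v_k\Delta z_k\ge c_1\sum_{k\in\mathcal C}|\Delta v_k|^2\ge c_2|\Delta d|^2,
\]
with constants $c_1,c_2>0$. The last step uses a capacitor circulation on which $\ell\ne0$. So $d$ is a Lipschitz function of $(\bar z,z_j)$ whose slope in $z_j$ is at most $-\mu<0$. Since $\dot z_j=d/\nu$, the derivative of $|d|$ is at most $-\mu|d|/\nu+\mathrm{const}\cdot(1+|\bar z|+|d|)$. As $d(0)=0$, \eqref{eq:small} follows.
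\end{proof}

\subsection{Proofs of the main theorems}
\emph{Proof of Theorem~\ref{thm:lower}:}
Choose an excluded minor $F$, taking $F_1$ only if $F_2$ and $F_3$ do not occur. Since $H$ is connected, contractions alone give a circuit that contains $F$ and has the same vertices. Delete its surplus resistors. Then delete surplus capacitors that lie on capacitor cycles, one at a time.

The capacitors of $F_2$ and of $F_3$ connect all vertices, so in these cases we arrive at $F$. The capacitors of $F_1$ divide its vertices into two components, so at most one surplus capacitor remains, and it joins them. If it were incident with the middle vertex of the branch $R+C$, contracting the series capacitor would give $F_2$. It therefore lies across the parallel pair or across the terminals. By Lemmas~\ref{lem:traps} and~\ref{lem:lift}, $H$ has a $K$-trap.

Run a model-free controller under $A$. If $q(KT_A)<Q$, then (T1) gives the assertion. Otherwise it reaches $Q_0$ by time $KT_A$. By (T2), it applies the same input under $B$ until then. By (T3), $q(KT_B)<Q$ under $B$, and (T1) again gives the assertion.

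This applies to the positive part of \eqref{eq:br}. To treat \eqref{eq:br} itself, redefine $\phi_0(u)=u/\nu$ for $u<0$, which does not affect the trap. As $\nu\to0$, the feedback \eqref{eq:br} converges locally uniformly to its positive part, which is Lipschitz and independent of $\nu$. The trajectories converge uniformly on $[0,KT_B]$. Thus, for small $\nu$, the charge also stays below $Q$ up to $KT_A$ under $A$ or up to $KT_B$ under $B$. \hfill$\blacksquare$

\emph{Proof of Theorem~\ref{thm:main}:}
Under (a), a reduction of $H$ has no excluded minor. By Lemma~\ref{lem:both}, it has no R-fork or no C-fork, so Lemmas~\ref{lem:coherent} and~\ref{lem:single} give (b). Theorem~\ref{thm:regret} shows that (b) implies (c). Taking $\tilde u$ to be bang-ride, for which $\tilde e=0$, gives (d). Theorem~\ref{thm:lower} shows that (d) implies (a). \hfill$\blacksquare$

\section{BATTERY MODELS}\label{sec:examples}
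All the models below are isothermal.

\subsection{Single-particle cell}
Discretize a particle into shells, with fluxes proportional to $\Phi(c_k)-\Phi(c_{k+1})$. Here $\Phi'$ is a concentration-dependent diffusivity lying between two positive constants. The result is a ladder $C\,\|\,(R+(C\,\|\cdots))$ with capacitor voltages $\Phi(c_k)$, with signs reversed in the electrode that is being emptied. Coherence is preserved by series connection and by adding a parallel capacitor, so the ladder is coherent. Theorem~\ref{thm:regret} shows that bang-ride is globally optimal with nonlinear diffusion, provided that the constrained outputs are monotone in the two signed surface concentrations and the current as required there.

\subsection{ECM cell and series pack}
The equivalent-circuit model (ECM) $C+(R\,\|\,C)+\dots+(R\,\|\,C)$ is coherent. So is a Randles circuit with a diffusion ladder. Theorem~\ref{thm:regret} covers any series string of such cells, with different nonlinear laws and with a series resistance and a voltage limit for each cell. The constant is $\gamma=1$ for any number of cells.

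\subsection{Packs with parallel cells}
A circuit in which all capacitors meet at the terminal $b$ is single-storage. This covers parallel cells of the form $R+C$ on a common ground, with an arbitrary resistor network on the other side.

In contrast, one such cell in series with two parallel ones contracts to $F_1$. The trap then starts with all capacitors uncharged, and under $B$ only one element of $H$ is nonlinear. The minor $F_1$ also occurs in a cell with two parallel $R+C$ particles in one electrode and a capacitor for the other electrode. Two parallel cells of the form $R+C+(R\,\|\,C)$ have $F_2$ as a minor. Theorem~\ref{thm:lower} applies to all three models.

\section{CONCLUSION}\label{sec:conclusion}
For RC circuits under Assumption~\ref{ass} with terminal current and voltage limits, the topology decides between two extremes. Either CCCV charging is optimal for all element laws, or every model-free controller is arbitrarily slow for some of them. Three circuits with at most five elements separate the cases.

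The lower bound is a worst-case statement and does not estimate the loss in a commercial pack. It shows that a guarantee for such topologies needs more information about the laws than monotonicity. The trap for $F_2$ starts from a polarized state, and the classification for batteries that start at rest remains open. Circuits restricted to linear resistors, and models with thermal coupling, are further natural cases to classify.

\end{document}
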